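\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\pb}[1]{\mathbb P\left[#1\right]}
\newcommand{\event}{\mathcal E}
\newcommand{\agg}{\textsc{Agg}}
\newcommand{\cwmed}{\textsc{CwMed}}
\newcommand{\cwtm}{\textsc{CwTM}}
\newcommand{\cwcl}{\textsc{CwClamp}}
\DeclareMathOperator{\clip}{clip}

\title{Coordinate-wise defenses do not escape the poison of dimensionality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hoang proved that $P$ poisons added to $H$ honest data can make any model stationary for gradient descent with the geometric median or the clipped mean, once the dimension $D$ exceeds $169H^2/P^2$. For the coordinate-wise median and trimmed mean this is false, however large $D$ is. We show that poisoners can nevertheless choose the output of training under these rules, and under every monotone, equivariant, coordinate-wise rule. For Gaussian linear regression we find the critical dimension up to a constant factor. With $L=\ln(H/P)$, it is $(H/P)^2/L^2$ for the trimmed mean, $(H/P)^2L^2$ for the median, and $(H/P)^2L^4$ for the best rule of the class, which we construct. The attack inflates the error until the honest signal is drowned, and then removes it faster than training can recover. Against the median, one fixed poisoned dataset carries out the whole attack.
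\end{abstract}

\section{Introduction}

A standard defense against poisoning replaces the average of the gradients by a robust aggregate~\cite{BEGS17}. Hoang~\cite{Hoang24} showed that two such aggregates, the geometric median and the clipped mean, fail completely in high dimension. With enough isotropic honest data and $D\ge169H^2/P^2$, the poisoners can turn any target into a stationary point. He calls this \emph{arbitrary model manipulation}, and asks whether it extends to other aggregation rules.

The first candidates are the coordinate-wise median and trimmed mean~\cite{YCRB18}, which he uses in his experiments. He points out that his theorem does not hold for them. If the error of the model lies along one coordinate, the honest gradients agree on that coordinate, and a minority cannot stop the correction. These rules thus seem to protect some directions in every dimension.

However, training returns its last iterate, and the last iterate need not be stationary. We show that this difference removes the protection, and we determine the dimension at which it does so.

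\paragraph{Contributions.}
First, we prove that in Gaussian linear regression the poisoners can make gradient descent end \emph{exactly} at any target, from any initialization. This holds for every coordinate-wise rule that is monotone and commutes with translations and sign changes.

Second, we prove matching lower bounds on the dimension. With $L=\ln(H/P)$, the critical dimensions are as follows.
\begin{center}
\begin{tabular}{ll}
\hline
Aggregation rule & Critical dimension\\
\hline
Trimmed mean & $\Theta\big((H/P)^2/L^2\big)$\\
Median & $\Theta\big((H/P)^2L^2\big)$\\
Best monotone coordinate-wise rule & $\Theta\big((H/P)^2L^4\big)$\\
\hline
\end{tabular}
\end{center}
So the exponent $2$ in Hoang's bound extends to the whole class. The bound can be lowered by an unbounded factor for the trimmed mean, while for the median no constant in place of $169$ is enough.

Third, against the median, we implement the attack with a \emph{fixed} set of poisoned data, at the same critical dimension. The trained model matches the target exactly on $D-1$ coordinates, and up to a small error on the remaining one.

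\paragraph{Literature review.}
The closest work is~\cite{Hoang24}. It is known that medians have a contamination bias that grows like $\sqrt D$~\cite{LRV16,CGR18}; see~\cite{TLA26} for a recent extension to multi-task learning. Many attacks exploit the leeway left by robust aggregation~\cite{EGR18,BBG19,XKG19,FCJG20}, including by accumulating small biases over time~\cite{KHJ21}. These works show bias, divergence, or empirical success of backdoors. To our knowledge, none shows that \emph{every} model can be imposed under a coordinate-wise rule, and none bounds from below the dimension needed for this beyond the regime where training converges. That regime is studied in~\cite{YCRB18}, and our lower bound for the trimmed mean is a routine argument of the same kind. Spectral filters avoid the $\sqrt D$ bias~\cite{Sever19}, and lie outside our class.

Model-targeted poisoning is studied in~\cite{SMSET21,FGHV22,LKY23}, where the target is made a minimizer or a stationary point. Poisoning is treated as a control problem in~\cite{ZZL20}. Our reflection argument for general rules adapts Huber's proof that the median has minimax bias~\cite{Huber64}.

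\paragraph{Structure.}
Section~\ref{sec:setting} gives the setting. Section~\ref{sec:main} states the results and explains them. Section~\ref{sec:general} shows that two of the hypotheses cannot be dropped, and Section~\ref{sec:conclusion} concludes. Full proofs are in the appendix.

\section{Setting}
\label{sec:setting}

We write $\varepsilon=P/H$, $L=\ln(1/\varepsilon)$ and $N=H+P$. Norms are Euclidean norms or the induced operator norms. We set $a^+=\max(a,0)$, $a^-=\max(-a,0)$ and $\clip(a)=\max(-1,\min(1,a))$.

\paragraph{Linear regression.}
The $H$ honest data are independent, with $x_h\sim\mathcal N(0,I_D)$ and $y_h=\beta^Tx_h+\sigma\xi_h$. Here $\sigma>0$, and $\xi_h\sim\mathcal N(0,1)$ is independent of $x_h$. The gradient of the square loss is $g_h(\alpha)=(\alpha^Tx_h-y_h)x_h$. To a model $\alpha$ we associate its error and its root mean square residual,
\[
\theta=\alpha-\beta,\qquad r=\sqrt{\norm\theta^2+\sigma^2}.
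\]
Subscripts and stars carry over, so that $\theta_t=\alpha_t-\beta$ and $\theta^*=\alpha^*-\beta$.

\subsection{Poisoning attacks}

Training starts at $\alpha_0$ and performs $T$ steps
\[
\alpha_{t+1}=\alpha_t-\eta\,\agg\big(g_1(\alpha_t),\dots,g_H(\alpha_t),z_{t,1},\dots,z_{t,P}\big).
\]
The poisoners know the honest data, their distribution and the training procedure. In a \emph{gradient attack}, as in the experiments of~\cite{Hoang24}, they choose the reports $z_{t,p}\in\R^D$ freely. In a \emph{fixed-data attack}, as in the theorem of~\cite{Hoang24}, they choose $P$ pairs in $\R^D\times\R$ once and for all, and $z_{t,p}$ is the gradient of the $p$-th pair at $\alpha_t$.

\subsection{Securing learning with coordinate-wise rules}

\begin{definition}
A \emph{monotone rule} applies to each coordinate a function $f:\R^N\to\R$ that is permutation invariant, is nondecreasing in each input, and satisfies $f(z+a\mathbf 1)=f(z)+a$ and $f(-z)=-f(z)$.
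\end{definition}

Such an $f$ is $1$-Lipschitz for the maximum norm, hence continuous. The class contains the median \cwmed{} (for even $N$, the mean of the two middle values) and the trimmed mean \cwtm{}, which discards the $P$ smallest and the $P$ largest inputs. It also contains all other symmetrically trimmed or winsorized means, Huber's estimator with a fixed threshold, and the Hodges--Lehmann estimator.

The following rule turns out to be the best of the class. Let $z_{(1)}\le\dots\le z_{(N)}$ be the sorted inputs.

\begin{definition}
Let $K=\lceil\sqrt{PH}\rceil$, and assume $2P\le K\le N/2$. The \emph{clamped median} \cwcl{} returns the point closest to the median in the interval
\[
\left[\frac{z_{(2P)}+z_{(N+1-K)}}2,\ \frac{z_{(K)}+z_{(N+1-2P)}}2\right].
\]
\end{definition}

Its output is the middle value among the median and the two endpoints, and a sign change swaps the endpoints. So it is a monotone rule.

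\section{Main results}
\label{sec:main}

In the three theorems, $c>0$ is a small enough universal constant, $C$ is a large enough one, and we assume
\begin{equation}
\label{eq:standing}
\varepsilon\le c,\qquad H\ge CD/\varepsilon^2,\qquad 0<\eta\le c/L .
\end{equation}
All conclusions hold on a single event, which depends only on the honest data and has probability at least $1-e^{-D}$. We say that $T$ is \emph{long enough} for a target $\alpha^*$ if
\begin{equation}
\label{eq:time}
T\ge\frac1\eta\ln\frac{D\,(\sigma+\norm{\theta_0}+\norm{\theta^*})}{\eta\sigma}.
\end{equation}

\begin{theorem}[Every target can be imposed]
\label{th:attack}
Assume that one of the following holds:
\begin{enumerate}
\item $\agg=\cwtm$ and $D\ge C/(\varepsilon^2L^2)$;
\item $\agg=\cwmed$ and $D\ge CL^2/\varepsilon^2$;
\item \agg{} is any monotone rule and $D\ge CL^4/\varepsilon^2$.
\end{enumerate}
Then, for all $\alpha_0,\alpha^*\in\R^D$ and every long enough $T$, some gradient attack yields $\alpha_T=\alpha^*$.
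\end{theorem}

\begin{theorem}[The three bounds are tight]
\label{th:lower}
Assume that one of the following holds:
\begin{enumerate}
\item $\agg=\cwtm$ and $D\le c/(\varepsilon^2L^2)$;
\item $\agg=\cwmed$ and $D\le cL^2/\varepsilon^2$;
\item $\agg=\cwcl$ and $D\le cL^4/\varepsilon^2$.
\end{enumerate}
Let $\alpha_0\in\R^D$ and $\alpha^*=\beta+Re_1$ with $R\ge250\,r_0$. Then, under every gradient attack, $\norm{\alpha_t-\alpha^*}>R/50$ for all $t\ge0$.
\end{theorem}

\begin{theorem}[Fixed data suffice against the median]
\label{th:static}
Assume $\agg=\cwmed$ and $D\ge CL^2/\varepsilon^2$. For all $\alpha_0,\alpha^*\in\R^D$, every long enough $T$ and every $\delta>0$, there is a fixed-data attack such that $\alpha_T$ and $\alpha^*$ agree on $D-1$ coordinates, and
\[
\norm{\alpha_T-\alpha^*}\le\frac{\norm{\theta_0}+\norm{\theta^*}}{\sqrt D}+\delta .
\]
\end{theorem}

\subsection{Four remarks on the main theorems}

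\paragraph{Reaching is not staying.}
Our notion of manipulation differs from Hoang's, and neither implies the other. Training may never visit a stationary point. Conversely, the targets $\beta+Re_1$ of Theorem~\ref{th:lower} cannot be made stationary for our three rules, whatever $D$ is in~\eqref{eq:standing} (Lemmas~\ref{lem:tm} and~\ref{lem:resist}). Theorem~\ref{th:attack} reaches them all the same.

\paragraph{Unknown stopping time.}
By repeating the attack, the poisoners can hit the target at every checkpoint of a known and sufficiently spaced schedule. If the learner averages its iterates, they need no schedule at all.

\begin{corollary}
\label{cor:average}
In each case of Theorem~\ref{th:attack}, for all $\alpha_0$ and $\alpha^*$, some gradient attack makes $\frac1t\sum_{k<t}\alpha_k$ converge to $\alpha^*$ as $t\to\infty$.
\end{corollary}

\paragraph{The attack is visible.}
The loss becomes very large during our attack. The theorems concern plain gradient descent, and say nothing about a learner who confines the iterates to a small ball or aborts after a spike.

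\paragraph{Assumptions.}
We use Gaussian features, as in the synthetic experiments of~\cite{Hoang24}, whereas his theorem allows any isotropic law. We also need more honest data than he does, because we control the gradients at all models at once. The constants are not optimized, and the attack is obtained by an existence argument.

\subsection{Key intuition}

On coordinate $i$, the honest gradients have mean $\theta_i$ and spread of order $r$. Two numbers describe a rule. The poisoners can move its output by $br$, and the honest data pull back by at most $\gamma|\theta_i|$. Up to constants,
\[
(b,\gamma)=(\varepsilon L,\,1)\ \text{for \cwtm},\qquad(\varepsilon/L,\,1)\ \text{for \cwmed},\qquad(\varepsilon/L,\,L)\ \text{for \cwcl}.
\]
The logarithms come from the law of a product of two Gaussians. It has exponential tails, which help the attack on the trimmed mean. Its density has a logarithmic pole at zero, which slows the attack on the median.

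The coordinates are coupled through $r$. By pushing all of them together, the poisoners change $r$ at the exponential rate $b\sqrt D$, in either direction. They first make $r$ so large that even a protected coordinate can be set at will. They then bring $r$ back down, while the honest data undo the damage at rate $\gamma$. The poisoners win this race when $b\sqrt D\gg\gamma$, so the critical dimension is $(\gamma/b)^2$.

\subsection{Proof sketch}

First, Appendix~\ref{app:law} describes the law of one gradient coordinate and shows that the honest sample follows it at all models.

Second, Appendix~\ref{app:push} establishes the values of $b$ and $\gamma$. For a general rule, the poisoners make the inputs dominate their own mirror image about a point, which forces the output above that point.

Third, Appendix~\ref{app:steer} proves Theorem~\ref{th:attack} without constructing the trajectory. The poisoners add a constant bias $u_i$ on each coordinate to a common push that changes sign at half-time. No choice of $u$ cancels the push in both halves, so $r$ becomes very large for every $u$. An extreme value of $u_i$ then overshoots the target on coordinate $i$, and the Poincar\'e--Miranda theorem gives a $u$ that hits the target exactly.

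Fourth, Appendix~\ref{app:static} removes the dependence on time. One coordinate is made to drift slowly, and the poisoned data use it as a clock to trigger the sign change.

Finally, Appendix~\ref{app:lower} proves Theorem~\ref{th:lower}. Medians correct large coordinates at a higher relative rate than small ones. Below the critical dimension, this makes a cone around $e_1$ impossible to enter, even if training diverges.

\section{Discussions on more general cases}
\label{sec:general}

\paragraph{Rules that do not commute with translations.}
Theorem~\ref{th:attack} fails for such rules. Let $k=\lfloor(H-P)/2\rfloor$, and return the point of $[z_{(k)},z_{(N+1-k)}]$ closest to $0$. By Lemmas~\ref{lem:law}(iii) and~\ref{lem:event}, at least $k$ honest values on coordinate $i$ are at most $2\theta_i^+$, and at least $k$ are at least $-2\theta_i^-$. The output thus lies in $[-2\theta_i^-,2\theta_i^+]$, and $|\theta_i|$ never increases if $\eta\le1/2$. The price is that this rule can stall far from $\beta$.

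\paragraph{Logistic regression.}
Theorem~\ref{th:attack} also fails for the median with the logistic loss and labels in $\{0,1\}$. The first coordinate of a gradient then has the sign of $(1-2y)x_1$, whatever the model. If this sign is negative for more than $N/2$ honest data, the first coordinate of the model can only increase.

\section{Conclusion}
\label{sec:conclusion}

In linear regression, no monotone coordinate-wise rule keeps the poisoners from choosing the trained model beyond dimension of order $(H/P)^2\ln^4(H/P)$, and the clamped median attains this order. The absence of a stationary point at a target is therefore not a security guarantee. We leave open the leading constants, correlated features, and fixed-data attacks on rules other than the median.

\newpage
\appendix
\begin{center}\huge Appendix\end{center}

Appendices~\ref{app:law} to~\ref{app:steer} prove Theorem~\ref{th:attack} and Corollary~\ref{cor:average}. Appendix~\ref{app:static} proves Theorem~\ref{th:static}, and Appendix~\ref{app:lower} proves Theorem~\ref{th:lower}. We use without comment that $\varepsilon$ is small, and that~\eqref{eq:standing} implies $P\ge CD$.

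\section{The law of the honest gradients}
\label{app:law}

\subsection{A product of two Gaussians}

For $\rho\in[-1,1]$, let $W_\rho$ be the product of two jointly Gaussian standard variables with correlation $\rho$. Let $F_\rho$ be its distribution function, which is continuous. The coordinate $g_{h,i}(\alpha)$ has the law of $rW_\rho$ with $\rho=\theta_i/r$.

Diagonalizing the product and passing to polar coordinates, we may take
\begin{equation}
\label{eq:polar}
W_\rho=\frac{1+\rho}2U^2-\frac{1-\rho}2V^2=E\cdot(\rho+\cos\psi).
\end{equation}
Here $U,V$ are independent standard Gaussians, $E=(U^2+V^2)/2$ is exponential with mean $1$, and $\psi$ is a uniform angle independent of $E$. In this coupling $W_\rho$ is increasing in $\rho$. Also $\mathbb E W_\rho=\rho$, and $W_{-\rho}$ has the law of $-W_\rho$.

\begin{lemma}
\label{lem:law}
Let $\varphi(\delta)=\delta\ln(1+1/\delta)=\int_0^1\frac{\delta}{\delta+v}\,dv$, an increasing function of $\delta>0$.
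\begin{enumerate}
\item[(i)] $F_\rho(0)=\frac12-\frac1\pi\arcsin\rho$.
\item[(ii)] If $|\rho|\le1/2$, $0<\delta\le1$ and $w\in\R$, then $\pb{|W_\rho-w|\le\delta}\le\delta(2+\ln\frac1\delta)$.
\item[(iii)] $F_\rho(2\rho^+)\ge1/2$.
\item[(iv)] If $\rho\ge0$ and $\delta>0$, then $F_\rho(\delta)\ge\frac12+\frac1\pi(\varphi(\delta)-\arcsin\rho)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By~\eqref{eq:polar}, $F_\rho(0)=\pb{\cos\psi\le-\rho}$.

(ii) $W_\rho$ has the law of $\rho U^2+\sqrt{1-\rho^2}\,UV$. Given $U$, this is Gaussian with density at most $1/(2|U|)$. So the probability is at most $\mathbb E\min(1,\delta/|U|)$. As $|U|$ has density at most $1$, the ranges $|U|\le\delta$, $\delta<|U|\le1$ and $|U|>1$ contribute at most $\delta$, $\delta\ln\frac1\delta$ and $\delta$.

(iii) For $\rho\le0$, use (i). For $\rho>0$, we have $W_\rho\le2\rho$ if $\cos\psi<-\rho$, and also if $|\cos\psi|\le\rho$ and $E\le1$. Since $\pb{E\le1}\ge1/2$, we get $F_\rho(2\rho)\ge\pb{\cos\psi<-\rho}+\frac12\pb{|\cos\psi|\le\rho}=\frac12$.

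(iv) The density of $\rho+\cos\psi$ is at least $1/\pi$ on $(0,1)$. Hence $\pb{0<W_\rho\le\delta}\ge\frac1\pi\int_0^1(1-e^{-\delta/v})\,dv$. Conclude with $1-e^{-a}\ge a/(1+a)$ and (i).
\end{proof}

\subsection{A uniform concentration bound}

Let $\tilde x_h=(x_h,-\xi_h)\sim\mathcal N(0,I_{D+1})$ and $\tilde\theta=(\theta,\sigma)$. Then $\lVert\tilde\theta\rVert=r$ and $g_{h,i}(\alpha)=e_i^T\tilde x_h\tilde x_h^T\tilde\theta$.

\begin{lemma}
\label{lem:event}
Under~\eqref{eq:standing}, the following event $\event$ has probability at least $1-e^{-D}$.
\begin{enumerate}
\item[(i)] For all $\alpha\in\R^D$, $i\in[D]$ and $w\in\R$,
$\ \big|\frac1H\#\{h:g_{h,i}(\alpha)\le wr\}-F_{\theta_i/r}(w)\big|\le\varepsilon/100$.
\item[(ii)] $\norm{\frac1H\sum_h\tilde x_h\tilde x_h^T-I}\le\varepsilon$, and $\norm{\sum_{h\in S}\tilde x_h\tilde x_h^T}\le9PL$ for every $S\subset[H]$ of size $P$.
\end{enumerate}
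\end{lemma}

\begin{proof}
(i) Fix $i$. The sets $\{\tilde x:x_i\,\tilde x^T\tilde\theta-wr\le0\}$ are defined by functions from a vector space of dimension $D+2$, so they have VC dimension at most $D+2$. The largest deviation of their empirical frequencies therefore has expectation $O(\sqrt{D/H})$ \cite[Theorem~8.3.23]{Ver18}, which is at most $\varepsilon/200$. By McDiarmid's inequality, it exceeds $\varepsilon/100$ with probability at most $\exp(-\varepsilon^2H/20000)$. Take a union bound over $i$.

(ii) For $n\ge k$, the singular values of an $n\times k$ standard Gaussian matrix lie within $\sqrt k+s$ of $\sqrt n$, except with probability $2e^{-s^2/2}$ \cite[Theorem~II.13]{DS01}. For the first claim take $n=H$, $k=D+1$ and $s=\varepsilon\sqrt H/10$. For the second take $n=P$ and $s=\sqrt{6PL}$, and a union bound over the $\binom HP\le e^{2PL}$ sets.

Since $\varepsilon^2H\ge CD$ and $P\ge CD$, the failure probabilities sum to at most $e^{-D}$.
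\end{proof}

From now on we work on $\event$. As $F_\rho$ is continuous, (i) also holds with a strict inequality in the count. Hence the values $-g_{h,i}$ satisfy (i) with $-\theta_i$ in place of $\theta_i$. All our rules are odd, so each one-sided statement below has a \emph{mirror} version, in which $\theta_i$, the reports and the output change sign.

\section{How far the poisoners can move one coordinate}
\label{app:push}

Fix a model and a coordinate $i$. Write $\rho=\theta_i/r$, and let $G_i$ be the output of the rule on this coordinate. For the three cases of Theorem~\ref{th:attack}, in order, set
\begin{equation}
\label{eq:bgamma}
(b,\gamma)=\Big(\frac{\varepsilon L}5,\,2\Big),\qquad\Big(\frac\varepsilon{100L},\,3\Big),\qquad\Big(\frac\varepsilon{100L},\,2L\Big).
\end{equation}
In the last two cases, $b\,(3+\ln\frac1b)\le\varepsilon/10$. We start with the median, for which we will need a version that uses only part of the poisoners.

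\begin{lemma}
\label{lem:median}
Let $\agg=\cwmed$, $b=\varepsilon/(100L)$ and $z\le br-3\theta_i^-$. If at least $5P/8$ poisoners report a value at least $z$ on coordinate $i$, then $G_i\ge z$.
\end{lemma}

\begin{proof}
We claim that $F_\rho(b-3\rho^-)\le\frac12+\frac\varepsilon{10}$. If $\rho\ge-b$, the left side is at most $F_{-b}(b)$, which is at most $\frac12+b(3+\ln\frac1b)$ by Lemma~\ref{lem:law}(i,ii). If $\rho<-b$, it is at most $F_\rho(-2|\rho|)=1-F_{|\rho|}(2|\rho|)\le\frac12$ by Lemma~\ref{lem:law}(iii).

So at least $H/2-0.11P$ honest values are at least $z$. With the poisons, this makes more than $N/2$ inputs.
\end{proof}

\begin{lemma}
\label{lem:push}
In each of the three cases, if all poisoners report $M_i(\alpha)=\max_h|g_{h,i}(\alpha)|+2br$ on coordinate $i$, then $G_i\ge br-\gamma\theta_i^-$.
\end{lemma}

\begin{proof}
The median is covered by Lemma~\ref{lem:median}. In the sorted list of inputs, $z_{(1)},\dots,z_{(H)}$ are the honest values, and $\event$ gives
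\begin{equation}
\label{eq:order}
F_\rho(z_{(k)}/r)\ge k/H-\varepsilon/100\qquad\text{for }k\le H.
\end{equation}

\emph{Trimmed mean.} The output is the mean of $z_{(P+1)},\dots,z_{(H)}$. Let $Q_\rho$ be the quantile function of $W_\rho$, and let $I=[0.99\varepsilon,\,1-0.01\varepsilon]$. By~\eqref{eq:order},
\[
G_i\ge\frac r{1-\varepsilon}\int_IQ_\rho .
\]
We have $Q_\rho\ge Q_{-\rho^-}$, and $Q_0-Q_{-\rho^-}$ is nonnegative with integral $\rho^-$ over $(0,1)$. Thus $\int_IQ_\rho\ge\int_IQ_0-\rho^-$. By symmetry of $W_0$,
\[
\int_IQ_0=\int_{1-0.99\varepsilon}^{1-0.01\varepsilon}Q_0\ge0.98\,\varepsilon\,Q_0(1-\varepsilon).
\]
Finally $\pb{W_0>L/4}\ge\pb{\cos\psi\ge\frac12}\pb{E>L/2}=\sqrt\varepsilon/3>\varepsilon$, so $Q_0(1-\varepsilon)\ge L/4$. Altogether $G_i\ge r(\varepsilon L/5-2\rho^-)$.

\emph{General monotone rule.} Let $w=b-\gamma\rho^-$. We claim that
\begin{equation}
\label{eq:reflect}
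z_{(k)}+z_{(N+1-k)}\ge2wr\qquad\text{for all }k\in[N].
\end{equation}
If one of the two terms is a poison, this follows from the definition of $M_i$. Suppose that both are honest and that~\eqref{eq:reflect} fails. With $v=z_{(k)}/r$, two applications of~\eqref{eq:order} give
\[
F_\rho(v)+F_\rho(2w-v)\ge\frac{N+1}H-\frac\varepsilon{50}\ge1+0.98\varepsilon .
\]
On the other hand, by~\eqref{eq:polar}, $W_\rho\ge W_0-\gamma\rho^-$ unless $E>\gamma$, which has probability $\varepsilon^2$. With $v'=v+\gamma\rho^-$, the symmetry of $W_0$ and Lemma~\ref{lem:law}(ii) give
\[
F_\rho(v)+F_\rho(2w-v)\le F_0(v')+F_0(2b-v')+2\varepsilon^2=1+\pb{v'-2b\le W_0\le v'}+2\varepsilon^2\le1+\frac\varepsilon{10}+2\varepsilon^2 .
\]
This contradiction proves~\eqref{eq:reflect}. Permutation invariance and monotonicity now yield $f(z)\ge f(2wr\mathbf 1-z)=2wr-f(z)$. Hence $G_i=f(z)\ge wr$.
\end{proof}

\section{Reaching any target (Theorem~\ref{th:attack})}
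\label{app:steer}

\subsection{A steering lemma}

We use the Poincar\'e--Miranda theorem~\cite{Kulpa97}: if $\Psi:[-1,1]^n\to\R^n$ is continuous, and for each $i$ we have $\Psi_i\ge0$ on the face $u_i=1$ and $\Psi_i\le0$ on the face $u_i=-1$, then $\Psi$ has a zero.

Let $m=\lfloor(T-1)/2\rfloor$. Set $s_t=1$ for $t<m$ and $s_t=-1$ for $t\ge m$.

\begin{lemma}
\label{lem:steer}
Let $J\subset[D]$, $b,\gamma>0$ and $\theta_0,\theta^*\in\R^D$ satisfy
\begin{equation}
\label{eq:steer}
b\sqrt{|J|}\ge44\gamma,\qquad30\eta\gamma\le1,\qquad T\ge10,\qquad\eta b\sigma e^{\eta\gamma T}\ge2(\norm{\theta_0}+\norm{\theta^*}).
\end{equation}
Let $\theta_1,\dots,\theta_T\in\R^D$ depend continuously on $u\in[-1,1]^J$. Assume that, for all $u$, all $t<T$ and all $i\in J$,
\begin{align}
2u_i+s_t\ge1&\quad\Longrightarrow\quad\theta_{t+1,i}\ge\theta_{t,i}+\eta\,(br_t-\gamma\theta_{t,i}^+),\label{eq:up}\\
2u_i+s_t\le-1&\quad\Longrightarrow\quad\theta_{t+1,i}\le\theta_{t,i}-\eta\,(br_t-\gamma\theta_{t,i}^-).\label{eq:down}
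\end{align}
Then some $u$ yields $\theta_{T,i}=\theta^*_i$ for all $i\in J$.
\end{lemma}

\begin{proof}
\emph{Step 1: for every $u$, there is $\tau<T$ with $r_\tau\ge\frac\sigma2e^{3\eta\gamma T}$.}
Suppose first that $S=\{i\in J:u_i\ge0\}$ has at least $|J|/2$ elements. Let $\Phi_t=|S|^{-1/2}\sum_{i\in S}\theta_{t,i}$ and $\ell_t=\sqrt{\Phi_t^2+\sigma^2}\le r_t$. For $t<m$, inequality~\eqref{eq:up} applies to all $i\in S$. By Cauchy--Schwarz,
\[
\Phi_{t+1}-\Phi_t\ge\eta\,\big(b\sqrt{|S|}-\gamma\big)\,r_t\ge30\eta\gamma\,\ell_t .
\]
The function $A(v)=\operatorname{arsinh}(v/\sigma)$ has derivative $(v^2+\sigma^2)^{-1/2}$, which is at least $1/(2\ell_t)$ on $[\Phi_t,\Phi_t+\ell_t]$. Since $30\eta\gamma\le1$, we get $A(\Phi_{t+1})-A(\Phi_t)\ge15\eta\gamma$. Moreover $|A(\Phi_t)|\le\ln(2r_t/\sigma)$ and $m\ge0.4T$. Summing over $t<m$,
\[
\ln\frac{2r_0}\sigma+\ln\frac{2r_m}\sigma\ge15\eta\gamma m\ge6\eta\gamma T .
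\]
So $\tau=0$ or $\tau=m$ works.

Otherwise $S=\{i\in J:u_i\le0\}$ has at least $|J|/2$ elements. We apply the same argument to $-\Phi_t$, using~\eqref{eq:down} for $m\le t<2m$. Then $\tau=m$ or $\tau=2m$ works, and $2m<T$.

\emph{Step 2: the boundary conditions.}
Suppose $u_i=1$. Then~\eqref{eq:up} applies at every step, and gives $\theta_{t+1,i}\ge\min(\theta_{t,i},0)+\eta br_t$. By induction $\theta_{t,i}\ge-\norm{\theta_0}$ for all $t$, and therefore
\[
\theta_{\tau+1,i}\ge\tfrac12\eta b\sigma e^{3\eta\gamma T}-\norm{\theta_0}\ge0 .
\]
At each later step, \eqref{eq:up} gives $\theta_{t+1,i}\ge(1-\eta\gamma)\theta_{t,i}\ge e^{-2\eta\gamma}\theta_{t,i}$. Hence
\[
\theta_{T,i}\ge\tfrac12\eta b\sigma e^{\eta\gamma T}-\norm{\theta_0}\ge\norm{\theta^*}\ge\theta_i^* .
\]
In the same way, $u_i=-1$ implies $\theta_{T,i}\le\theta_i^*$. Apply the Poincar\'e--Miranda theorem to $\Psi(u)=(\theta_{T,i}-\theta_i^*)_{i\in J}$.
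\end{proof}

\subsection{Proofs of Theorem~\ref{th:attack} and Corollary~\ref{cor:average}}

\begin{proof}[Proof of Theorem~\ref{th:attack}]
Take $(b,\gamma)$ from~\eqref{eq:bgamma}. In each case the hypothesis on $D$ gives $b\sqrt{D-1}\ge44\gamma$, and~\eqref{eq:standing} gives $30\eta\gamma\le1$. Since $\gamma\ge1$ and $bD\ge2$, condition~\eqref{eq:time} gives the rest of~\eqref{eq:steer}. So~\eqref{eq:steer} holds whenever $|J|\ge D-1$.

Let $J=[D]$. At step $t$, all poisoners report $-M_i(\alpha_t)\clip(2u_i+s_t)$ on each coordinate $i$. The rule and $M_i$ are continuous, so the iterates depend continuously on $u$. Lemma~\ref{lem:push} gives~\eqref{eq:down}, and its mirror gives~\eqref{eq:up}. Lemma~\ref{lem:steer} concludes.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:average}]
Consider the two models $\alpha^*\pm R\mathbf 1$. As $R\to\infty$, their ratios $|\theta_i|/r$ tend to $1/\sqrt D<b/\gamma$. Fix $R$ such that $\gamma|\theta_i|\le br$ for all $i$ at both models. By Lemma~\ref{lem:push}, its mirror and the intermediate value theorem, the poisoners can make the output zero at each of them.

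By Theorem~\ref{th:attack}, they can reach the first model, and travel between the two along two fixed finite paths. In round $k$, they wait $k$ steps at each model and use each path once. A complete round adds $O(1)$ to $\sum_t(\alpha_t-\alpha^*)$, and an incomplete round $k$ adds $O(k)$. During round $k$ this sum is thus $O(k)$, while $\Omega(k^2)$ steps have elapsed.
\end{proof}

\section{The fixed-data attack (Theorem~\ref{th:static})}
\label{app:static}

Let $b=\varepsilon/(100L)$ and $\gamma=3$. Choose a coordinate $j$, the \emph{clock}, with
\[
|\theta_{0,j}|+|\theta_j^*|\le(\norm{\theta_0}+\norm{\theta^*})/\sqrt D,
\]
and let $J=[D]\setminus\{j\}$. Reflecting coordinate $j$ of all features and models preserves $\event$ and commutes with training. So we may assume $\theta_{0,j}\ge0$.

Since $P<H$, the middle order statistics always lie within the range of the honest values. Hence $\alpha_0,\dots,\alpha_T$ stay in a ball $B$ that does not depend on the attack. Fix $M$ larger than all $|g_{h,i}(\alpha)|$ and than $br$, for all $\alpha\in B$. Replacing a report of absolute value at least $M$ by another such report of the same sign does not change the median.

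We split the poisoners into $P_1=\lfloor P/3\rfloor$ \emph{switching} ones and $P_2=P-P_1$ \emph{steady} ones. As $P$ is large,
\begin{equation}
\label{eq:count}
P_2\ge5P/8\qquad\text{and}\qquad P_1+\lfloor P_2/2\rfloor\ge5P/8 .
\end{equation}

\paragraph{Step 1: the steady data.}
Fix $\nu>0$ with $2\nu\eta T\le\delta$ and $\nu+6\nu\eta T\le b\sigma$. For $u\in[-1,1]^J$ and $p\in[P_2]$, define $w_p\in\R^D$ by
\[
w_{p,j}=\nu,\qquad w_{p,i}=-2M\clip\big(P_2(1+u_i)-2p+1\big)\quad\text{for }i\in J .
\]
The $p$-th steady poison is the pair $(w_p/\Lambda,\,-\Lambda)$. Its gradient at $\alpha$ is $(1+\alpha^Tw_p/\Lambda^2)\,w_p$. We fix $\Lambda$ so large that the scalar factor lies in $[1/2,2]$ for all $u$, $p$ and $\alpha\in B$.

On a coordinate $i\in J$, all steady gradients are then at most $-M$ if $u_i=1$, and at least $\lfloor P_2/2\rfloor$ of them are if $u_i\ge0$. Likewise, all are at least $M$ if $u_i=-1$, and at least $\lfloor P_2/2\rfloor$ of them are if $u_i\le0$.

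\paragraph{Step 2: steering.}
For now, let the switching poisoners depend on time. At step $t$ they report $s_tM$ on the clock and $-s_tM$ on every other coordinate. The iterates depend continuously on $u$.

If $2u_i+s_t\ge1$, then either $u_i=1$, or $u_i\ge0$ and $s_t=1$. By~\eqref{eq:count}, in both cases at least $5P/8$ reports on coordinate $i$ are at most $-M\le-br_t$. The mirror of Lemma~\ref{lem:median} gives~\eqref{eq:up}. In the same way, Lemma~\ref{lem:median} gives~\eqref{eq:down}. We checked~\eqref{eq:steer} in the proof of Theorem~\ref{th:attack}. So Lemma~\ref{lem:steer} provides a $u$ with $\alpha_{T,i}=\alpha_i^*$ for all $i\in J$. Fix this $u$ and its trajectory.

\paragraph{Step 3: the clock decreases strictly.}
On the clock, all steady gradients lie in $[\nu/2,2\nu]$. Apply the mirror of Lemma~\ref{lem:median} with the threshold $2\nu+3\theta_{t,j}^+$. It shows that the output $G_j$ at step $t$ is at most this threshold. As $3\eta\le1$, we obtain $\theta_{t+1,j}\ge\min(\theta_{t,j},0)-2\nu\eta$, and so $\theta_{t,j}\ge-2\nu\eta T$ for all $t\le T$.

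It follows that $\nu/2\le b\sigma-6\nu\eta T\le br_t-3\theta_{t,j}^-$. Lemma~\ref{lem:median} now gives $G_j\ge\nu/2$ at every step. Thus $\alpha_{t,j}$ is strictly decreasing in $t$, and $-\delta\le\theta_{T,j}\le\theta_{0,j}$. In particular,
\[
\norm{\alpha_T-\alpha^*}=|\theta_{T,j}-\theta_j^*|\le|\theta_{0,j}|+|\theta_j^*|+\delta,
\]
which is the announced bound.

\paragraph{Step 4: the switching data.}
Let $a=(\alpha_{m-1,j}+\alpha_{m,j})/2$. By Step 3, $\alpha_{t,j}-a$ has the strict sign $s_t$ for every $t<T$. The same is true of $v^T\alpha_t-a$, where $v=e_j-\kappa\sum_{i\in J}e_i$ and $\kappa>0$ is small enough.

Give every switching poisoner the pair $(\lambda v,\lambda a)$. Its gradient at $\alpha_t$ is $\lambda^2(v^T\alpha_t-a)\,v$. This has sign $s_t$ on the clock and $-s_t$ elsewhere. For $\lambda$ large enough, all its coordinates have absolute value at least $M$, for every $t<T$. The medians are then those of Step 2, so by induction on $t$ the trajectory is unchanged. All $P$ poisons are now fixed data. \qed

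\section{Lower bounds on the dimension (Theorem~\ref{th:lower})}
\label{app:lower}

In this section the reports are arbitrary, and $G$ is the output of the rule.

\subsection{The trimmed mean}

\begin{lemma}
\label{lem:tm}
For \cwtm{}, $|G_i-\theta_i|\le10\varepsilon Lr$ for all $i$.
\end{lemma}

\begin{proof}
By monotonicity, $G_i$ lies between the mean of the $H-P$ smallest honest values and the mean of the $H-P$ largest. Each of these equals $\frac1{H-P}\big(\sum_hg_{h,i}-\sum_{h\in S}g_{h,i}\big)$ for a set $S$ of size $P$. By Lemma~\ref{lem:event}(ii), the first sum is within $Pr$ of $H\theta_i$, and the second has absolute value at most $9PLr$. Hence $|G_i-\theta_i|\le\frac{P(2+9L)}{H-P}\,r\le10\varepsilon Lr$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}, case 1]
We have $\norm{G-\theta}\le10\varepsilon L\sqrt D\,r\le(\norm\theta+\sigma)/2$. So $\norm{\theta_{t+1}}\le(1-\frac\eta2)\norm{\theta_t}+\frac\eta2\sigma$. By induction, $\norm{\theta_t}\le r_0\le R/250$ for all $t$.
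\end{proof}

\subsection{The median and the clamped median}

Let $\Gamma=1$ for \cwmed{} and $\Gamma=L$ for \cwcl{}.

\begin{lemma}
\label{lem:resist}
For both rules and every coordinate $i$:
\begin{enumerate}
\item[(a)] if $\theta_i\ge0.999\,r$, then $G_i\ge\Gamma r/3$;
\item[(b)] if $|\theta_i|\le r/30$, then $|G_i|\le|\theta_i|/4+50\varepsilon r/L$;
\item[(c)] in all cases, $|G_i|\le4\Gamma r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\rho=\theta_i/r$.

\emph{The median.} If $F_\rho(w)\ge\frac12+\varepsilon$, then more than $N/2$ honest values are at most $wr$, so $G_i\le wr$. Likewise, $F_\rho(w)\le\frac12-\varepsilon$ implies $G_i\ge wr$.

(a) By~\eqref{eq:polar}, $W_\rho\ge0.9995\,U^2-0.0005\,V^2$. This exceeds $1/3$ when $|U|>0.6$ and $V^2<50$. Thus $F_\rho(1/3)\le1.2/\sqrt{2\pi}+0.001<0.48$.

(b) Let $s=|\rho|$ and $w=s/4+50\varepsilon/L$. Then $\varphi(w)\ge\frac s4\ln121\ge1.19\,s$, and $\varphi(w)\ge\varphi(50\varepsilon/L)\ge25\varepsilon$. Combining these two bounds with weights $0.85$ and $0.15$ gives $\varphi(w)\ge1.01\,s+\pi\varepsilon\ge\arcsin s+\pi\varepsilon$. By Lemma~\ref{lem:law}(iv), $F_\rho(w)\ge F_s(w)\ge\frac12+\varepsilon$. So $G_i\le wr$, and the mirror bound gives (b).

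(c) Since $|W_\rho|\le2E$, we have $\pb{|W_\rho|>4}\le e^{-2}$.

\emph{The clamped median.} Call the lower endpoint of its interval $\mu=\frac12(z_{(2P)}+z_{(N+1-K)})$. We use~\eqref{eq:polar}, the bound $\pb{\cos\psi\ge0.9}\ge1/8$, and $\sqrt\varepsilon H\le K\le2\sqrt\varepsilon H$. Lemma~\ref{lem:event}(i) turns each probability into a count of honest values.

(a) We have $\pb{W_\rho<-L/100}\le\pb{E>10L}=\varepsilon^{10}$. So fewer than $P$ honest values, and fewer than $2P$ inputs, lie below $-Lr/100$. Thus $z_{(2P)}\ge-Lr/100$. Next,
\[
\pb{W_\rho>0.7L}\ge\tfrac18\pb{1.8E>0.7L}\ge\tfrac18\varepsilon^{0.4}\ge3\sqrt\varepsilon ,
\]
so $z_{(N+1-K)}\ge0.7Lr$. Therefore $G_i\ge\mu\ge Lr/3$.

(b) We have $\pb{W_\rho\le-0.7L}\ge\frac18\pb{0.8E\ge0.7L}=\frac18\varepsilon^{7/8}\ge3\varepsilon$, so $z_{(2P)}\le-0.7Lr$. Also $\pb{W_\rho>0.7L}\le\pb{1.1E>0.7L}\le\varepsilon^{0.6}$. Counting the poisons, at most $(\varepsilon^{0.6}+2\varepsilon)H<K$ inputs exceed $0.7Lr$, so $z_{(N+1-K)}\le0.7Lr$. Hence $\mu\le0$, and by the mirror argument the upper endpoint is nonnegative. Clamping to an interval that contains $0$ cannot increase the absolute value, so (b) follows from the case of the median.

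(c) We have $\pb{|W_\rho|>4L}\le\varepsilon^2$. So $z_{(2P)}$ and $z_{(N+1-2P)}$ lie in $[-4Lr,4Lr]$, and the output lies between them.
\end{proof}

For an error vector $\theta$, write $a=\theta_1$ for its first coordinate and $q=(\sigma^2+\sum_{i\ge2}\theta_i^2)^{1/2}$, so that $r^2=a^2+q^2$. Let $\mathcal K=\{\theta:q\le a/40\}$. The next lemma shows that $\mathcal K$ cannot be entered from outside.

\begin{lemma}
\label{lem:cone}
Assume $D\le c\,\Gamma^2L^2/\varepsilon^2$, and let $\theta'=\theta-\eta G$. If $\theta'\in\mathcal K$, then $\theta\in\mathcal K$ and $a'\le a$.
\end{lemma}

\begin{proof}
The hypothesis gives $50\varepsilon\sqrt D/L\le\Gamma/800$. By Lemma~\ref{lem:resist}(b,c), every coordinate satisfies $|G_i|\le120\Gamma|\theta_i|+50\varepsilon r/L$. Hence $\norm G\le121\Gamma r$, and $\eta\norm G\le r/400$ by~\eqref{eq:standing}.

The quantities $a$, $q$ and $r$ are $1$-Lipschitz in $\theta$. Since $q'\le r'/40$, we get
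\[
q\le\frac{r+r/400}{40}+\frac r{400}\le0.028\,r .
\]
Thus $|\theta_i|\le r/30$ for all $i\ge2$, and $|a|\ge0.999\,r$. As $a'>0$ and $|a-a'|\le r/400$, in fact $a\ge0.999\,r$. Lemma~\ref{lem:resist}(a) yields
\[
a'\le a-\eta\Gamma r/3 .
\]
By Lemma~\ref{lem:resist}(b), the vector $(G_i)_{i\ge2}$ has norm at most $q/4+\Gamma r/800\le\Gamma r/120$. Therefore
\[
q\le q'+\frac{\eta\Gamma r}{120}\le\frac1{40}\Big(a'+\frac{\eta\Gamma r}3\Big)\le\frac a{40}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}, cases 2 and 3]
Suppose $\norm{\alpha_t-\alpha^*}\le R/50$ for some $t$. Then $a_t\ge0.98R$ and $q_t\le R/50+\sigma\le0.024R$, so $\theta_t\in\mathcal K$. Applying Lemma~\ref{lem:cone} backwards in time gives $a_t\le a_{t-1}\le\dots\le a_0\le r_0\le R/250$, a contradiction.
\end{proof}

\end{document}
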